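# What Correlated Noise Can and Cannot Compute with One Differentially Private Message

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sites that share correlated noise can privately estimate a mean, with one message each, about as accurately as a curator who pools their data. We ask how far this extends beyond means. Each of $S$ honest-but-curious sites holds one $D$-bit record and receives data-independent correlated randomness. Up to $t$ sites collude with the aggregator. Computation and message length are unrestricted.

For any $\delta>0$, we give an $(\epsilon,\delta)$-differentially private protocol that releases synthetic data preserving $k$ given bounded averages to within $\tilde O(\sqrt{(t+1/\epsilon)D\log k/S})$. Consequently, every $(1,o(1/m))$-private pooled algorithm on $m$ i.i.d. records can be simulated, to any fixed total variation distance, by $\tilde O((t+1/\epsilon)m^4D^2)$ sites.

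Pooled accuracy itself is out of reach when $\epsilon\le1$ and $\delta\le1/(2S^2)$. A single colluder forces error $\Omega(S^{-1/2})$ for an explicit pairwise average of $O(\log S)$-bit records, whose pooled error is $O(1/(\epsilon S))$. Finally, at $\delta=1/(2S^2)$, a family of symmetric Boolean pairwise statistics can be estimated against one colluder, to every fixed accuracy and with a bounded number of sites, if and only if its Littlestone dimension is bounded.

## I. Introduction

Research consortia often hold records that cannot be brought together. If every site protects its records with independent noise, the joint estimate is much noisier than one computed by a trusted curator. For a mean over $S$ sites, the variance is $S$ times larger.

Imtiaz et al. [1] remove this factor with their CAPE protocol. The sites first generate correlated noise, without looking at the data. Each site then sends one message, and most of the noise cancels at the aggregator. Privacy holds even if some sites share what they know with the aggregator. The authors apply CAPE to every gradient step of independent component analysis (ICA) for fMRI. They also propose using it for a much wider range of computations, including the release of entire loss functions.

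This raises a basic question. *With the best possible correlated noise and one message per site, which analyses can be performed, and which attain the accuracy of pooled data?*

**Our Contribution.** We study this question for finite record domains, arbitrary data-independent setup and unrestricted computation.

- One message suffices to release synthetic data, with error decaying as $S^{-1/2}$ and depending only logarithmically on the number of queries (Theorem 1). The protocol uses a two-level random race, which prevents colluders from exploring many executions of an adaptive algorithm.
- On i.i.d. data, one message suffices to simulate every $(1,o(1/m))$-private pooled algorithm on $m$ records (Theorem 2). The number of sites is linear in the number of colluders and polynomial in $m$ and the record length.
- One colluder rules out pooled accuracy already for averages over pairs of records (Theorem 3). The factor $S$ in squared error returns, whatever the correlation structure. For short records, the bound is tight up to logarithmic factors.
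- Littlestone dimension characterizes the symmetric Boolean pairwise statistics whose cost does not grow with the domain (Theorem 4). The area under the ROC curve and Kendall's rank correlation fail this test.

The protocols of Theorems 1, 2 and 4 require $\delta>0$. They establish feasibility and are not computationally efficient. Theorems 3 and 4 prove their lower bounds for $\delta\le1/(2S^2)$, and Proposition 2 shows that this order of $\delta$ is the true threshold.

**Related Work.** Correlated noise has been developed further for sums, including network graphs [2], dropouts and collusion [3], and pure privacy [4]. Our reduction to residual functions comes from non-interactive secure computation [5], [6]. That theory identifies what a coalition learns, but does not make it differentially private.

With a shuffler, an honest majority and two rounds, a curator can be emulated [7]. One-round shuffle protocols robust to a constant fraction of corruptions can be exponentially weaker than a curator [8]. Pairwise statistics have been studied under local privacy [9], [10], and inner products give lower bounds for two-party privacy [11]. Those lower bounds do not allow a secret correlated setup. To our knowledge, neither a general simulation nor a one-colluder separation for averages over all pairs was known in the model considered here.

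We borrow several tools. Theorem 1 builds on private multiplicative weights [12], whose $S^{-1/2}$ rate cannot be improved in general even by a curator [13]. Treating a selection-only transcript as a single likelihood also appears in recent work on pure private query release [14]. Poisson races are a standard sampling device [15], and our inner race is related to auxiliary-variable methods for unknown normalizing constants [16]. Theorem 2 combines the connection between privacy and perfect generalization [17] with Yatracos sets [18]. Theorem 4 uses the Ramsey method of [19], the generator–discriminator approach of [20] and the good sets of [21]. Its rank bonus is close in spirit to the irreducible classes of [22].

## II. Data and Privacy Model

**Notation.** Records belong to a finite set $X$ with $|X|\le2^D$, where $D\ge1$. For a distribution $P$ and a function $q$, we write $P(q)=\mathbb E_{v\sim P}\,q(v)$. The empirical distribution of a dataset $x$ is $P_x$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\tilde O$ hides powers of $\log(1/\delta)$. Target privacy parameters satisfy $0<\epsilon\le1$ and $0<\delta\le1/2$.

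**The Decentralized Data Problem.** Site $s\in[S]$ holds a record $x_s$. A setup, independent of the data, draws keys $(r_0,r_1,\dots,r_S)$ from an arbitrary joint distribution. Site $s$ sends one message, which is a function of $(x_s,r_s)$. The aggregator computes its output from the messages and $r_0$. Private coins are included in the keys.

**Trust/Collusion Model.** The setup is trusted, and all parties follow the protocol. A coalition of at most $t$ sites then shares its keys with the aggregator. CAPE is an instance of this model when its secure summation is treated as ideal.

### A. Definitions

**Definition 1** (Differential Privacy [23]). A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal A(x)\in E]\le e^\epsilon\Pr[\mathcal A(x')\in E]+\delta$$
for all events $E$ and all datasets $x,x'$ that differ in one record.

**Definition 2** (Privacy under Collusion). A protocol is *$(\epsilon,\delta,t)$-private* if, for every coalition of at most $t$ sites, its view is $(\epsilon,\delta)$-DP in the honest records. The view consists of $r_0$, the coalition's keys and all honest messages.

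We use three standard facts [23], [24].

1. Privacy parameters add under adaptive composition.
2. For every $\delta'>0$, an adaptive composition of $N$ mechanisms, each $(\epsilon_0,0)$-DP, is
$$\Big(N\epsilon_0^2/2+\epsilon_0\sqrt{2N\log(1/\delta')},\ \delta'\Big)\text{-DP}.\tag{1}$$
3. A mechanism that is within total variation distance $\delta'$ of an $(\epsilon,\delta)$-DP mechanism on every input is $(\epsilon,\delta+(1+e^\epsilon)\delta')$-DP.

**Definition 3** (Residual Function [5], [6]). Let $F$ be a function on $X^S$. Given a coalition and honest records $x$, the *residual function* is $z\mapsto F(x,z)$, where $z$ ranges over all inputs of the coalition. A random function $F$ is *$(\epsilon,\delta,t)$-private* if, for every coalition of at most $t$ sites, the entire residual function is $(\epsilon,\delta)$-DP in $x$.

**Lemma 1.** *The input–output map of an $(\epsilon,\delta,t)$-private protocol is an $(\epsilon,\delta,t)$-private random function. Conversely, every such random function with values in a fixed finite set is computed by an $(\epsilon,\delta,t)$-private protocol.*

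*Proof.* A coalition can compute its own messages for every $z$ and rerun the aggregator. Its view therefore determines the residual function.

For the converse we use the following theorem of Beimel et al. [6]. For finite $X$ and $Y$, there are fixed encoders, a fixed decoder and a key generator that takes any $f:X^S\to Y$, such that the decoder always outputs $f$ of the inputs. Moreover, the law of any coalition's view depends on $f$ and the honest records only through the residual function. Our setup samples $F$ and generates keys for it. Each view is then a randomized post-processing of the residual function. ∎

With $t=0$, every pooled mechanism with finite range can thus be implemented exactly. The difficulty begins at $t=1$, because a colluder sees $|X|$ evaluations of $F$ that all use the same noise.

## III. Synthetic Data from a Nested Race

Let $\mathcal Q$ be a set of $k\ge2$ functions from $X$ to $[0,1]$. We seek a distribution $Q$ with $Q(q)\approx P_x(q)$ for all $q\in\mathcal Q$. We enlarge $\mathcal Q$ so that it contains $1-q$ whenever it contains $q$.

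**The Pooled Algorithm.** A *transcript* is a sequence $y=(q_1,\dots,q_T)\in\mathcal Q^T$. It determines the distributions
$$Q_r(v)\propto\exp\Big(\sqrt{D/T}\sum_{l<r}q_l(v)\Big),\qquad r\in[T].$$
The usual regret bound for multiplicative weights gives, for every transcript and every $P$,
$$\sum_{r=1}^T\big(P(q_r)-Q_r(q_r)\big)\le\sqrt{DT}.\tag{2}$$
A curator would draw $q_r$ from the exponential mechanism
$$\pi_{x,r}(q\mid y)\propto\exp\Big(\frac{\sum_sq(x_s)-S\,Q_r(q)}{\lambda}\Big).\tag{3}$$
This distribution depends on $y$ only through $q_1,\dots,q_{r-1}$, and one draw is $(2/\lambda,0)$-DP. We also use (3) for datasets with fewer than $S$ records, keeping the coefficient $S$.

For a second transcript $y'=(q'_1,\dots,q'_T)$, define
$$K_x(y'\mid y)=\prod_{r=1}^T\pi_{x,r}(q'_r\mid y),\qquad p_x(y)=K_x(y\mid y).$$
Then $p_x$ is the law of the curator's transcript.

**Correlated Noise.** We must sample from all the laws $p_x$ jointly. If each round has its own fixed noise, a colluder has $T$ opportunities to fork the execution. If we instead sample the whole transcript in one race, its outcome depends on the normalizing constants in (3), which are not private.

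The way out is that these constants cancel in a ratio. When records $z=(z_a)$ are added to $x$,
$$\frac{p_{x,z}(y)}{K_{x,z}(y'\mid y)}=\frac{p_x(y)}{K_x(y'\mid y)}\,e^{\Delta(y,y';z)},\qquad
\Delta(y,y';z)=\frac1\lambda\sum_a\sum_{r=1}^T\big(q_r(z_a)-q'_r(z_a)\big).\tag{4}$$
The function $\Delta$ does not involve $x$. Algorithm 1 uses only such ratios.

> **Algorithm 1: Nested Race**
>
> 1. For each $y\in\mathcal Q^T$, the setup draws an independent unit-rate Poisson process. Each arrival time $\gamma$ is a *ticket* with label $y$.
> 2. For each ticket and each $y'\in\mathcal Q^T$, it draws another independent unit-rate Poisson process. Each arrival time $\nu$ is a *rival* of that ticket, with label $y'$.
> 3. On a dataset $x$, the weight $w_x$ of a ticket with label $y$ is the minimum, over its rivals, of $\nu\,p_x(y)/K_x(y'\mid y)$.
> 4. $F(x)$ is the label of the ticket that minimizes $\gamma/w_x$. The sites compute $F$ using Lemma 1.
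> 5. From this transcript, the aggregator outputs $Q=\frac1T\sum_rQ_r$.

For sufficiently large absolute constants $C_0,C_1$, set
$$L=\Big\lceil\log\frac{C_0}{\delta}\Big\rceil,\qquad 
T=\Big\lceil\frac{S}{L^{3/2}(t+1/\epsilon)\log k}\Big\rceil,\qquad
\lambda=C_1\sqrt{TD}\,L^{3/2}(t+1/\epsilon).\tag{5}$$

**Lemma 2** (Law of the Race). *Fix a dataset $x$ of at most $S$ records. Order the tickets by their rescaled times $\gamma_i=\gamma/w_x$, and call their labels $y_i$. Order the rivals of ticket $i$ by their rescaled times $\nu_{ij}=\nu/K_x(y_{ij}\mid y_i)$, where $y_{ij}$ are their labels. Then:*

1. *The $\gamma_i$ form a unit-rate Poisson process. Independently for each $i$, the time $\nu_{i1}$ has density $\nu e^{-\nu}$, and the later gaps are independent unit exponentials.*
2. *The labels are independent of these times. The $y_i$ are i.i.d. with law $p_x$. Given them, the $y_{ij}$ are independent with laws $K_x(\cdot\mid y_i)$.*

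*In particular, $F$ is almost surely well defined, and $F(x)\sim p_x$ for $x\in X^S$.*

*Proof.* Consider a ticket with label $y$. After rescaling, its rivals with label $y'$ arrive at rate $K_x(y'\mid y)$. Together, its rivals form a unit-rate process with i.i.d. labels from $K_x(\cdot\mid y)$. If $\nu_1$ is the first rescaled arrival, then $w_x=p_x(y)\nu_1$.

By the Poisson mapping theorem, dividing ticket times by $w_x$ multiplies their intensity by $w_x$. The total rate is $\sum_yp_x(y)\,\mathbb E\nu_1=1$. Under the weighted law, the ticket label has law $p_x$, the density of $\nu_1$ is multiplied by $\nu_1$, and everything else is unchanged. ∎

**Theorem 1** (Privacy and Accuracy of Algorithm 1). *With the parameters (5), Algorithm 1 is $(\epsilon,\delta,t)$-private. For every $x\in X^S$,*
$$\mathbb E\max_{q\in\mathcal Q}|Q(q)-P_x(q)|\le C\log^{3/4}(1/\delta)\sqrt{\frac{(t+1/\epsilon)\,D\log k}{S}}.$$

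*Proof of privacy.* Fix a coalition and apply Lemma 2 to the honest records $x$ alone. Write $\Delta_{ij}(z)=\Delta(y_i,y_{ij};z)$. By (4), $F(x,z)$ is the label $y_i$ whose index maximizes
$$V_i(z)=\frac1{\gamma_i}\min_{j\ge1}\frac{\nu_{ij}}{\nu_{i1}}\,e^{\Delta_{ij}(z)}.\tag{6}$$
Let $J=72L$. We show that, with high probability, only indices $i,j\le J$ matter in (6), simultaneously for all $z$.

The pair $(y_i,y_{ij})$ can be generated one round at a time. Given the past, its two queries in round $r$ have the same law. For a fixed $v\in X$, their differences at $v$ are therefore martingale differences bounded by one. Azuma's inequality and a union bound over $X$ give, for $\theta\ge1$,
$$\Pr\Big[\max_z|\Delta_{ij}(z)|>\theta\Big]\le2^{D+1}\exp\Big(-\frac{\theta^2\lambda^2}{2Tt^2}\Big)\le e^{-4L\theta}.$$
(For an empty coalition, $\Delta_{ij}=0$.) Apply this with $\theta=1+\frac12\log\ell$ to the $(2\ell-1)J^2$ pairs that satisfy $\lceil\max(i,j)/J\rceil=\ell$. Except with probability $4J^2e^{-4L}$,
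$$e^{|\Delta_{ij}(z)|}\le e\sqrt{\lceil\max(i,j)/J\rceil}\quad\text{for all }i,j,z.\tag{7}$$

Tail bounds for sums of exponentials show that, except with probability $Ce^{-L}$, we also have:

- $\gamma_1\le3L$, and $\nu_{i1}\le3L$ for all $i\le J$;
- $\gamma_i\ge i/2$ for all $i>J$;
- $\nu_{ij}\ge j/2$ whenever $i\le J<j$.

Assume these bounds and (7). If $i\le J<j$, then
$$\nu_{ij}e^{\Delta_{ij}(z)}\ge\frac{j/2}{e\sqrt{2j/J}}>\frac J8=9L>\nu_{i1}e^{\Delta_{i1}(z)}.$$
So for $i\le J$, the minimum in (6) is attained at some $j\le J$. In particular, $V_1(z)\ge1/(3eL)>1/(9L)$. If $i>J$, then
$$V_i(z)\le e^{\Delta_{i1}(z)}/\gamma_i<8/J=1/(9L),$$
so ticket $i$ cannot win.

Except with probability $Ce^{-L}$, the residual function therefore equals its truncation to $i,j\le J$. This truncation is determined by times whose law does not depend on $x$, and by $J(J+1)T$ adaptive draws from (3). By (1) and (5), it is $(\epsilon,\delta/2)$-DP. The exceptional event adds at most $\delta/2$ when $C_0$ is large. ∎

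### A. Utility Analysis

*Proof of accuracy.* By Lemma 2, the transcript has exactly the curator's law. The exponential mechanism satisfies
$$\mathbb E\big[P_x(q_r)-Q_r(q_r)\mid q_1,\dots,q_{r-1}\big]\ge\max_q\big(P_x(q)-Q_r(q)\big)-\frac{\lambda\log(2k)}S.$$
Average over $r$, and use (2), convexity and closure of $\mathcal Q$ under complements. This gives
$$\mathbb E\max_q|P_x(q)-Q(q)|\le\sqrt{D/T}+\lambda\log(2k)/S.$$
If the fraction defining $T$ is at least one, substituting (5) proves the claim. Otherwise the claimed bound exceeds one. ∎

**Remark 1** (Source Separation). The data-dependent part of the Infomax loss in [1] is a sum of averages of $\log\cosh((w^\top v+b)/2)$, one for each row of the unmixing matrix. Suppose that each site contributes one bounded, quantized time point $v\in\mathbb R^R$ and that $(w,b)$ is bounded. Rescale these functions to $[0,1]$ and let $(w,b)$ range over a net. At inverse-polynomial precision, both $D$ and $\log k$ are $O(R\log S)$. Theorem 1 then releases the whole loss function at once. Gradient steps, restarts and step-size tuning cost no further privacy.

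### B. Applicability: Simulating Pooled Algorithms

Theorem 1 concerns averages. On i.i.d. data, however, every private algorithm is nearly determined by a collection of averages whose logarithmic size is polynomial.

**Theorem 2** (General Simulation). *Let $0<\alpha<1$. Let $\mathcal A$ be a $(1,\delta_0)$-DP algorithm on $X^m$ with countable range, where $\delta_0\le c\alpha^2/m$. Suppose that*
$$S\ge C\,(t+1/\epsilon)\,\frac{m^4D^2}{\alpha^4}\,\log^{3/2}(1/\delta).$$
*Then there is an $(\epsilon,\delta,t)$-private protocol such that, for every distribution $P$ on $X$, its output on $P^S$ is within total variation distance $\alpha$ of $\mathcal A(P^m)$.*

*Proof.* Let $M=\lceil Cm^2/\alpha^2\rceil$ and $\theta=m/M$. For $x\in X^M$, let $\mu_x$ be the law of $\mathcal A$ on $m$ entries of $x$ drawn without replacement.

Fix a position $i$ and write $\mu_x=(1-\theta)\mu^0+\theta\mu^1$, where $\mu^1$ conditions on drawing $i$ and $\mu^0$ on not drawing it. The two conditional samples can be coupled to differ in one record. Hence $\mu^1\le e\mu^0+\xi$ for a nonnegative measure $\xi$ of mass at most $\delta_0$. Pointwise, this implies
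$$\big|\sqrt{\mu_x}-\sqrt{\mu^0}\big|\le\theta\sqrt{\mu^0}+\sqrt{\theta\xi}.$$
Since $\mu^0$ does not depend on $x_i$, changing that entry moves $\sqrt{\mu_x}$ by at most $8\theta^2+8\theta\delta_0$ in squared Euclidean norm. For independent $x,x'\sim P^M$, the Efron–Stein inequality now gives
$$\mathbb E\big\|\sqrt{\mu_x}-\sqrt{\mu_{x'}}\big\|_2^2\le8m^2/M+8m\delta_0\le(\alpha/8)^2.$$
This norm bounds total variation, and $\mathbb E\mu_{x'}=\mathcal A(P^m)$. Thus, for every $P$, some $\mu_x$ lies within $\alpha/8$ of $\mathcal A(P^m)$.

Let $\mathcal E$ consist of the events $\{\mu_x>\mu_{x'}\}$ for $x,x'\in X^M$. Let $\mathcal Q$ consist of all functions
$$v\mapsto\Pr[\mathcal A(v_1,\dots,v_{i-1},v,v_{i+1},\dots,v_m)\in E],\qquad E\in\mathcal E,$$
for every position $i$ and every choice of the other records. Then $\log|\mathcal Q|\le CMD$.

Given $P$ and $Q$, choose $\mu_x$ and $\mu_{x'}$ that approximate $\mathcal A(P^m)$ and $\mathcal A(Q^m)$. With $E=\{\mu_x>\mu_{x'}\}$,
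$$\begin{aligned}d_{\rm TV}\big(\mathcal A(P^m),\mathcal A(Q^m)\big)&\le\Pr[\mathcal A(P^m)\in E]-\Pr[\mathcal A(Q^m)\in E]+\alpha/2\\&\le m\max_{q\in\mathcal Q}|P(q)-Q(q)|+\alpha/2.\end{aligned}$$
The last step replaces one input at a time.

Run Algorithm 1 on $\mathcal Q$, and let the aggregator apply $\mathcal A$ to $m$ samples from the output $Q$. Theorem 1 and Hoeffding's inequality give $\mathbb E\max_q|P(q)-Q(q)|\le\alpha/(2m)$. Averaging the last display over $Q$ finishes the proof. ∎

## IV. Pairwise Statistics

We now turn to the simplest computations beyond means. For a symmetric kernel $h:X^2\to[0,1]$, let
$$U_h(x)=\frac1{S^2}\sum_{s,s'}h(x_s,x_{s'}).$$
The *error* of a protocol $F$ is $\max_x\mathbb E|F(x)-U_h(x)|$. We may assume that $F$ takes values in $[0,1]$.

The sensitivity of $U_h$ is at most $2/S$, so a curator achieves error $2/(\epsilon S)$. By Lemma 1, so does a protocol without collusion, up to rounding.

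**Corollary 1.** *For every $h$, there is an $(\epsilon,\delta,t)$-private protocol with error at most*
$$CD\log^{3/4}(1/\delta)\sqrt{(t+1/\epsilon)/S}.$$

*Proof.* Apply Theorem 1 to the functions $h(\cdot,v)$ and output $(Q\times Q)(h)$. Replacing one argument at a time gives
$$|(Q\times Q)(h)-U_h(x)|\le2\max_v|Q(h(\cdot,v))-P_x(h(\cdot,v))|.\tag{8}$$
∎

### A. The Cost of One Colluder

**Theorem 3** (Lower Bound). *Let $S$ be even and $D\ge C\log S$. There is a symmetric Boolean kernel on $D$-bit records for which every $(1,1/(2S^2),1)$-private protocol has error at least $c\min\{1,\sqrt{D/S}\}$.*

**Remark 2.** Take $\epsilon=t=1$ and an inverse-polynomial $\delta\le1/(2S^2)$. For records of length between $C\log S$ and $\operatorname{polylog}S$, Theorem 3 and Corollary 1 show that the optimal worst-case error is $S^{-1/2}$ up to logarithmic factors.

*Proof.* Put $d=D-1$, $m=S/2$ and $\delta=1/(2S^2)$. A record consists of a color, red or blue, and a vector in $\mathbb F_2^d$. Let $h=1$ exactly when the colors differ and the vectors are orthogonal.

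The first $m$ sites hold red vectors $u_i$, and the others hold blue vectors $v_j$. With $\chi(u,v)=(-1)^{u\cdot v}$,
$$U_h=\frac14+\frac1{4m^2}\sum_{i,j}\chi(u_i,v_j).$$

*Two input distributions.* Let $V=\mathbb F_2^d\setminus\{0\}$, and let $\langle\cdot\rangle$ denote the average over $V$. Define
$$\beta=\min\Big\{\frac14,\sqrt{\frac d{1000m}}\Big\},\qquad a_i(v)=\prod_{l\le i}\big(1+\beta\chi(u_l,v)\big),\qquad Z=\langle a_m\rangle.$$
In both distributions, the $u_i$ are independent and uniform on $\mathbb F_2^d$. Given them, the $v_j$ are independent. They are uniform on $V$ in the *null* distribution, and have density $a_m/Z$ in the *planted* distribution.

For fixed $v\in V$, the signs $\chi(u_i,v)$ are independent and uniform. The sign vectors for two distinct elements of $V$ are also independent. Therefore
$$\mathbb E\langle a_i\rangle=1,\qquad\mathbb E\langle a_i^2\rangle\le e^{\beta^2m},\qquad\mathbb E|Z-1|\le\frac{e^{\beta^2m/2}}{\sqrt{|V|}}\le e^{-d/4}.\tag{9}$$
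Replacing $a_m/Z$ by $a_m$ changes the integral of any function bounded by one by at most $|Z-1|$. Since $\mathbb E[\chi(u_i,v)a_m(v)]=\beta$, we obtain
$$\mathbb E_{\rm planted}U_h-\mathbb E_{\rm null}U_h\ge\beta/4-e^{-d/4}.\tag{10}$$

*Privacy of one residual function.* Switch the blue sites from null to planted, one at a time. At step $j$, let $\varphi:V\to[0,1]$ be the residual function of the $j$th blue site. The expected output changes by
$$\mathbb E\big[\langle\varphi a_m\rangle/Z-\langle\varphi\rangle\big].$$

The function $\varphi$ depends on $u$ both directly and through the other planted vectors. Changing one $u_i$ changes $\log(a_m/Z)$ by at most $2\log\frac{1+\beta}{1-\beta}\le5\beta$. Each planted vector is thus a $(5\beta,0)$-DP function of $u$. By (1), they are jointly $(d/10,e^{-d/10})$-DP. Given these vectors, $\varphi$ is $(1,\delta)$-DP by Lemma 1. Hence $u\mapsto\varphi$ is
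$$\big(1+d/10,\ \delta+e^{-d/10}\big)\text{-DP}.\tag{11}$$

*The residual function misses the planted bias.* We have
$$\langle\varphi a_m\rangle-\langle\varphi\rangle=\beta\sum_{i=1}^m\langle\varphi\,a_{i-1}\,\chi(u_i,\cdot)\rangle.$$
Fix $i$ and all red vectors other than $u_i$. Let $G(\varphi,w)=|\langle\varphi\,a_{i-1}\,\chi(w,\cdot)\rangle|$, which lies in $[0,\langle a_{i-1}\rangle]$. For each $w$, (11) gives
$$\mathbb E[G(\varphi,w)\mid u_i=w]\le e^{1+d/10}\,\mathbb E[G(\varphi,w)\mid u_i=0]+(\delta+e^{-d/10})\langle a_{i-1}\rangle.$$
For fixed $\varphi$, Parseval's identity bounds the average of $G(\varphi,w)^2$ over $w$ by $\langle a_{i-1}^2\rangle/|V|$. Averaging over $w$ and the other red vectors, and using (9), we get
$$\mathbb E\,G(\varphi,u_i)\le\delta+Ce^{-d/10}.$$

Summing over $i$ and $j$ yields
$$|\mathbb E_{\rm planted}F-\mathbb E_{\rm null}F|\le m^2\beta\delta+Cm^2e^{-d/10}=\beta/8+Cm^2e^{-d/10}.$$
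Together with (10), this shows that twice the error is at least $\beta/8-Cm^2e^{-d/10}$. That quantity is at least $\beta/10$ when $D\ge C\log S$. ∎

Theorem 3 also implies that the polynomial dependence on record length in Theorem 2 cannot be removed.

**Proposition 1.** *There are absolute constants $m$ and $\alpha>0$ with the following property. For every $D\ge2$, there is a $(1,0)$-DP algorithm on $m$ records of $D$ bits such that any $(1,c/S^4,1)$-private protocol simulating it within $\alpha$, for every $P$, has $S\ge c\sqrt D$.*

The proof is given in Appendix A.

### B. Statistics Whose Cost Is Independent of the Domain

The *Littlestone dimension* of a class of Boolean functions is the largest depth of a complete binary tree, with internal nodes labeled by points, in which every root-to-leaf path is realized by a member of the class. For a Boolean kernel, let $\operatorname{Ldim}(h)$ be the dimension of $\{h(\cdot,v):v\in X\}$.

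**Theorem 4** (Characterization). *Let $h$ be a symmetric Boolean kernel on a finite domain.*

*(a) For every $d$ and $\alpha>0$, there is a constant $C_{d,\alpha}$ such that the following holds. If $\operatorname{Ldim}(h)\le d$ and $S\ge C_{d,\alpha}(t+\log(1/\delta)/\epsilon)$, then some $(\epsilon,\delta,t)$-private protocol has error at most $\alpha$.*

*(b) For every $S\ge2$, there is a number $d_S$ such that the following holds. If $\operatorname{Ldim}(h)\ge d_S$, then every $(1,1/(2S^2),1)$-private protocol has error at least $1/10$.*

**Remark 3.** The kernels of the area under the ROC curve and of Kendall's concordance contain threshold functions. Their dimension grows with the numerical precision of the data. By part (b), no fixed number of sites handles every precision.

For part (a), close the class $\{h(\cdot,v)\}$ under complements and call it $H_0$. This raises the dimension to at most $2d+1$, which we rename $d$.

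Fix $\eta\le1/(2d+4)$. Following [21], call a set of functions *good* if, at every point, all but at most an $\eta$ fraction of its members agree. Let $H_{j+1}$ consist of the pointwise majorities of the good subsets of $H_j$ that have at least two members.

**Lemma 3.** *The union of the classes $H_j$ has Littlestone dimension at most $d$, and $H_{d+1}$ is empty. Every subset of $H_j$ with more than $\eta^{-d}$ members contains a good subset with at least two members.*

The proof is given in Appendix B.

*Proof of Theorem 4(a).* Assume $\alpha<1$ and set $\eta=\alpha/(16d+16)$.

We use the following online learning result. For every $d$ and $\alpha$, there is a $T$ such that, for every class of dimension at most $d$ on a finite domain, some rule chooses a distribution $Q_r$ from $g_1,\dots,g_{r-1}$ and guarantees
$$\sum_{r=1}^T\big(P(g_r)-Q_r(g_r)\big)\le\alpha T/4\tag{12}$$
for all $P$ and all sequences in the class. This is the minimax regret bound of [25], together with the bound on dual Littlestone dimension in [26]; see also [20]. We apply it to $\bigcup_jH_j$.

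In round $r$, a *candidate* is a pair $(g,j)$ with $g\in H_j$. Its score on a dataset of at most $S$ records is
$$\sum_sg(x_s)-S\,Q_r(g)+4\eta Sj.$$
Call a candidate *plausible* if its score is within $\eta S$ of the maximum.

There are at most $K=(d+1)\eta^{-d}$ plausible candidates. Otherwise, by Lemma 3, some level contains a good set of at least two plausible candidates. Their majority differs from their average by at most $\eta$ at every point, and it belongs to the next level. Its score is at least the maximum plus $(-1-2+4)\eta S$, which is impossible.

Put $K'=TK^T$. For every history and candidate, the setup draws independent Laplace noise of scale $K'/\epsilon$ and clips it to $[-\eta S/4,\eta S/4]$. The function $F$ selects the candidate with the largest noisy score in each round, breaking ties in a fixed order, and returns the sequence of winners.

For privacy, fix neighboring honest datasets $x,x'$. Our assumption on $S$ gives $t+1\le\eta S/4$. On either dataset, and for any input of the coalition, each noisy score is within $\eta S/2$ of the noiseless score on $x$. Every winner is therefore plausible for $x$.

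It follows that all these executions stay in one fixed tree, which has at most $K'$ history–candidate pairs. Both residual functions are obtained by the same map from the noisy honest scores at those pairs. Without clipping, these scores form an $(\epsilon,0)$-DP Laplace mechanism. Clipping changes them with probability at most $K'e^{-\epsilon\eta S/(4K')}\le\delta/4$. Hence $F$ is $(\epsilon,\delta,t)$-private.

For accuracy, each winner satisfies
$$P_x(g_r)-Q_r(g_r)\ge\max_{g\in H_0}\big(P_x(g)-Q_r(g)\big)-(4d+1)\eta.$$
By (12), the average of the $Q_r$ matches $P_x$ on $H_0$ to within $\alpha/2$. Now apply (8). ∎

*Proof of Theorem 4(b).* For every $N$, a class of sufficiently large Littlestone dimension contains $N$ thresholds; see [19]. We may thus choose records $a_1,\dots,a_N$ and $b_1,\dots,b_N$ with $h(a_i,b_j)=\mathbf 1[i\le j]$.

Let $m_1=\lfloor S/2\rfloor$ sites hold $a$-records and the other $m_2=S-m_1$ sites hold $b$-records, all with distinct indices. Fix a small $\zeta>0$ and a large integer $\ell$. If $N$ is large enough in terms of $S,\zeta,\ell$, Ramsey's theorem gives $4^\ell+S$ indices on which:

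- $h(a_i,a_j)$ and $h(b_i,b_j)$ depend only on whether $i=j$;
- $\mathbb EF$ is determined to within $\zeta$ by the relative order of the sites' indices.

Relabel these indices consecutively. Consider two orders that differ by swapping an adjacent $a$-site and $b$-site, and let $p,p'$ be the associated values of $\mathbb EF$. Place all other sites outside an interval $I$ of $4^\ell$ indices, consistently with these orders.

Let $\varphi_i(j)$ be the output when the two sites hold $a_i$ and $b_j$, for $i,j\in I$. By Lemma 1, the random function $\varphi_i$ is $(1,\delta)$-DP in $i$, with $\delta=1/(2S^2)$. Its mean is within $\zeta$ of $p$ for $j>i$, and within $\zeta$ of $p'$ for $j<i$.

Choose $i\in I$ and $r\in\{\ell+1,\dots,2\ell\}$ uniformly. Let $B$ be the dyadic block of length $2^r$ that contains $i$. Let $W_B(\varphi)$ be the average of $\varphi$ on the right half of $B$ minus its average on the left half. Since $i$ is uniform in $B$,
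$$\mathbb E\,W_B(\varphi_i)=(p-p')/2+O(\zeta+2^{-\ell}).$$

For a fixed $\varphi:I\to[0,1]$, the numbers $|W_B(\varphi)|/2$ are the absolute increments of its dyadic martingale. Their mean squares, summed over all scales, total at most $1/4$. Hence $\mathbb E|W_B(\varphi)|\le\ell^{-1/2}$. Comparing $\varphi_i$ with $\varphi_{i_0}$ for a fixed $i_0$ gives $\mathbb E|W_B(\varphi_i)|\le e\,\ell^{-1/2}+\delta$. Therefore
$$|p-p'|\le2\delta+O(\zeta+\ell^{-1/2}).$$

Moving all $a$-sites past all $b$-sites takes $m_1m_2$ swaps and changes $U_h$ by $2m_1m_2/S^2$. Twice the error is thus at least
$$2m_1m_2(S^{-2}-\delta)-O\big(S^2(\zeta+\ell^{-1/2})\big).$$
The first term equals $m_1m_2/S^2\ge2/9$. Choosing $\zeta$ small and $\ell$ large completes the proof. ∎

**Remark 4** (Sites with Many Records). Theorems 3 and 4(b) use only that records of the two types lie at different sites. They therefore hold for record-level privacy when $N$ records are divided equally among any even number of sites, with $N$ in place of $S$.

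### C. The Role of $\delta$

At fixed accuracy and with one colluder, the dependence on the domain disappears once $\delta$ is a sufficiently large multiple of $S^{-2}$.

**Proposition 2.** *Let $S$ be even and $0<\alpha<1$. For every symmetric kernel with values in $[0,1]$, there is an $(\epsilon,16t^2/(\alpha S^2),t)$-private protocol with error at most $\alpha+C/\sqrt S+2/(\epsilon S)$.*

The proof is given in Appendix C.

## V. Conclusion

On i.i.d. data from a finite domain, correlated noise can replace both a trusted curator and online interaction. The cost is linear in the number of colluders and polynomial in the other parameters. The match with pooled accuracy that CAPE achieves for means does not extend to all pairwise averages, even against one colluder.

Several questions remain open. Our bounds for pairwise statistics differ by a factor of $\sqrt D$ and by logarithms, and we have not determined the optimal dependence on $t$ and $\epsilon$. We do not prove a general simulation under pure privacy. For practice, the main question is which nonlinear analyses admit efficient one-message protocols.

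## References

[1] H. Imtiaz, J. Mohammadi, R. Silva, B. Baker, S. M. Plis, A. D. Sarwate, and V. Calhoun, "Improved differentially private decentralized source separation for fMRI data," arXiv:1910.12913.

[2] C. Sabater, A. Bellet, and J. Ramon, "An accurate, scalable and verifiable protocol for federated differentially private averaging," arXiv:2006.07218.

[3] S. Vithana, V. R. Cadambe, F. P. Calmon, and H. Jeong, "Correlated privacy mechanisms for differentially private distributed mean estimation," arXiv:2407.03289.

[4] M. Pathegama, S. Avasarala, V. R. Cadambe, and J. Ziani, "Local differential privacy with correlated noise achieves central-DP optimal cost," arXiv:2605.30476.

[5] S. Halevi, Y. Lindell, and B. Pinkas, "Secure computation on the web: Computing without simultaneous interaction," *CRYPTO*, 2011.

[6] A. Beimel, A. Gabizon, Y. Ishai, E. Kushilevitz, S. Meldgaard, and A. Paskin-Cherniavsky, "Non-interactive secure multiparty computation," *CRYPTO*, 2014.

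[7] A. Beimel, I. Haitner, K. Nissim, and U. Stemmer, "On the round complexity of the shuffle model," *TCC*, 2020.

[8] A. Cheu and J. Ullman, "The limits of pan privacy and shuffle privacy for learning and estimation," *STOC*, 2021.

[9] J. Bell, A. Bellet, A. Gascón, and T. Kulkarni, "Private protocols for U-statistics in the local model and beyond," *AISTATS*, 2020.

[10] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon, "On computing pairwise statistics with local differential privacy," *NeurIPS*, 2023.

[11] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

[12] M. Hardt, K. Ligett, and F. McSherry, "A simple and practical algorithm for differentially private data release," *NeurIPS*, 2012.

[13] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," *STOC*, 2014.

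[14] J. Fitzsimons, "Pure-DP statistical query release at the conjectured square-root rate," preprint, 2026.

[15] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[16] J. Møller, A. N. Pettitt, R. Reeves, and K. K. Berthelsen, "An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants," *Biometrika*, 2006.

[17] M. Bun et al., "Stability is stable: Connections between replicability, privacy, and adaptive generalization," *STOC*, 2023.

[18] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, 1985.

[19] N. Alon, M. Bun, R. Livni, M. Malliaris, and S. Moran, "Private and online learnability are equivalent," *J. ACM*, 2022.

[20] O. Bousquet, R. Livni, and S. Moran, "Synthetic data generators: Sequential and private," *NeurIPS*, 2020.

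[21] M. Malliaris and S. Shelah, "Regularity lemmas for stable graphs," *Trans. Amer. Math. Soc.*, 2014.

[22] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi, "Sample-efficient proper PAC learning with approximate differential privacy," *STOC*, 2021.

[23] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[24] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[25] A. Rakhlin, K. Sridharan, and A. Tewari, "Online learning via sequential complexities," *J. Mach. Learn. Res.*, 2015.

[26] S. Bhaskar, "Thicket density," *J. Symb. Log.*, 2021.

## Appendix A: Proof of Proposition 1

Let $h$ be the kernel of Theorem 3. Let $\mathcal A$ average $h$ over $m/2$ disjoint pairs, add Laplace noise of scale $2/m$, and round to a multiple of $1/m$ in $[0,1]$. This algorithm is $(1,0)$-DP and estimates $(P\times P)(h)$ with error $O(m^{-1/2})$.

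Suppose that a protocol with $S$ sites simulates $\mathcal A$ within $\alpha$. Given $S'=2\lceil S^2/\alpha\rceil$ sites with arbitrary records $x$, run it on a random ordered subset of $S$ sites. This preserves privacy, and the selected records are within total variation distance $\alpha$ of $P_x^S$. We obtain a protocol for $U_h$ with error at most $2\alpha+O(m^{-1/2})$.

Choose $\alpha$ and $m$ so that this error is below the constant in Theorem 3. Choose $c$ so that $c/S^4\le1/(2S'^2)$. Theorem 3 then forces $D\le CS'=O(S^2)$. ∎

## Appendix B: Proof of Lemma 3

Two distinct members of a good set disagree somewhere. A good set with at least two members therefore has at least $1/\eta\ge4$ members. On any set of at most $d+1$ points, at least half of its members, and hence at least two, agree with its majority throughout.

Iterating, every $g\in H_j$ agrees on any $d+1$ points with some member of $H_0$. A tree of depth $d+1$ shattered by $\bigcup_jH_j$ would thus be shattered by $H_0$. This proves the first claim.

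For the second claim, we prove the following by induction on $j\le d+1$. If $g\in H_j$ and $A\subseteq X$ has at most $d+1-j$ points, then the members of $H_0$ that agree with $g$ on $A$ form a class of dimension at least $j$.

The case $j=0$ is immediate. For $j\ge1$, choose two distinct members of $H_{j-1}$ that agree with $g$ on $A$, and a point $v$ at which they differ. Apply the induction hypothesis to each of them on $A\cup\{v\}$, and join the two trees at a root labeled $v$. Taking $j=d+1$ shows that $H_{d+1}$ is empty.

Finally, if a set is not good, some point splits it into two parts, each containing more than an $\eta$ fraction of its members. At least one part has smaller Littlestone dimension. After at most $d$ such steps we reach a good set that retains at least an $\eta^d$ fraction of the original members. ∎

## Appendix C: Proof of Proposition 2

The setup draws a uniform perfect matching of the sites, Laplace noise $\xi$ of scale $2/(\epsilon S)$, and a uniform $\theta\in[0,1]$. Let $M(x)$ be the average of $h$ over the matched pairs. Define
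$$F(x)=\alpha\Big\lfloor\frac{M(x)+\xi}{\alpha}+\theta\Big\rfloor,$$
clipped to $[0,1]$. The mean of $M(x)$ is within $1/S$ of $U_h(x)$. Its variance is $O(1/S)$, by bounded differences for random permutations. This gives the error bound.

For privacy, fix a coalition and the honest site whose record changes, and condition on the matching. If that site is not matched to a colluder, its record enters the residual function only through the Laplace-perturbed sum over the pairs of honest sites. This case is $(\epsilon,0)$-DP.

The other case has probability at most $t/(S-1)$. The coalition can vary $M$ over an interval of length at most $2t/S$. Except with probability $2t/(\alpha S)$ over $\theta$, the residual function is therefore constant. It then equals its value at a fixed input of the coalition, and that value is $(\epsilon,0)$-DP. Averaging over the matching gives
$$\delta\le\frac t{S-1}\,(1+e)\,\frac{2t}{\alpha S}\le\frac{16t^2}{\alpha S^2}.$$
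Lemma 1 turns $F$ into a protocol. ∎
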